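# Hubs under Learned Linear Maps: Optimal Exponents for Data with I.I.D. Coordinates

Claude

*Autonomous unpublished manuscript*

## Abstract

High-dimensional data sets tend to contain *hubs*, points that occur in a disproportionate number of $k$-nearest-neighbor lists. We determine how much hubness can be removed by a linear map chosen after seeing the data. Fix $k$, and consider $n$ points in $\mathbb R^d$ whose coordinates are i.i.d., either normal or bounded with kurtosis above one. We allow all linear maps into $\mathbb R^r$ whose output has effective dimension much larger than $\log n$. If $rd=n^{\theta+o(1)}$ with $\theta<1$, then with high probability every such map leaves almost all points out of every list. It also leaves a hub of size at least $n^{\gamma-o(1)}$ and $k$-occurrence skewness at least $n^{\zeta-o(1)}$. The exponents $\gamma,\zeta>0$ are explicit functions of $\theta$ and the kurtosis, and both are optimal when $r\ge\log^8 n$. In contrast, if $n\le rd/\log^7 n$, with $\log^7n\le r\le d/2$ and $d$ at most polynomial in $n$, a closed-form map reduces the largest hub to $O(\log n)$.

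**Keywords:** nearest neighbors, hubness, dimensionality reduction, metric learning, lower bounds

## 1. Introduction

Among the difficulties known as the curse of dimensionality is a loss of balance in the nearest-neighbor relation. Write $N_k(x)$ for the number of points of a data set that count $x$ among their $k$ nearest neighbors. This number averages $k$, but in high dimensions it is very large for a few *hubs* and zero for many *antihubs*. Radovanović, Nanopoulos and Ivanović (2010) traced the effect to differences in distance from the data mean, and documented its consequences for learning.

They also asked whether dimensionality reduction can cure the problem. In their experiments with principal and independent component analysis, the skewness of $N_k$ persisted until few features remained. They attributed the eventual drop to passing below the intrinsic dimensionality. A general treatment, and the same question for learned metrics, were left open.

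Testing particular methods cannot settle the question, since a better method might search all linear maps for the one with the least hubness. We compute what this search can achieve for data with i.i.d. normal or bounded coordinates, a class that includes both of their main synthetic models. We exclude only maps that collapse the data to an effective dimension of order $\log n$ or less.

The answer is governed by the number of parameters of the map, $rd$. A map with polynomially fewer parameters than data points leaves polynomially large hubs, even if $r$ is far below the intrinsic dimensionality. For instance, on $n=d^3$ normal points the largest hub under the best admissible Mahalanobis metric has size $n^{1/3+o(1)}$.

Section 2 reviews earlier work, and Section 3 introduces the setting. Section 4 describes the mechanism and states the theorems. Section 5 proves them and discusses their scope, and Section 6 concludes.

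## 2. Related Work

The theory of hubness has mostly concerned distances fixed in advance. Newman, Rinott and Tversky (1983) and Newman and Rinott (1985) showed that for i.i.d. coordinates $N_1$ tends to zero in distribution, with diverging variance, when first $d$ and then $n$ tends to infinity. Angiulli (2018) derived high-dimensional formulas for the distribution of $k$-occurrences. Chen (2026) found the growth exponent of the second moment of $N_1$ for normal data with $d$ proportional to $\log n$. These results do not apply to a metric fitted to the sample, such as that of Weinberger and Saul (2009).

Many practical remedies rescale distances nonlinearly (Schnitzer et al., 2012; Feldbauer and Flexer, 2019). Shigeto et al. (2018) use a linear map, but apply it to the stored points and not to the queries. We study one linear map applied to all points. We know of no earlier lower bound on hubness that holds uniformly over such maps.

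The closest constructions come from ellipsoid fitting (Saunderson et al., 2012), which asks for a linear map that gives all points the same norm. Its threshold for normal data is now known to be $n\sim d^2/4$ (Misiakiewicz and Wen, 2026; de la Cerda et al., 2026; Koehler and Sohn, 2026). Our construction is a one-step, rectangular relative of the identity perturbation analyzed by Kane and Diakonikolas (2022). The existence of a fit does not by itself control the neighbor graph, and its nonexistence does not show that hubs remain.

The power of data-dependent projections has also been studied in projection pursuit (Bickel et al., 2018). Our passage from one matrix to all matrices uses a net, as in the lower bound of Larsen and Nelson (2016) for linear embeddings.

## 3. Hubness under Linear Maps

### 3.1 The Setting

Let $\mathcal F$ be a distribution with mean 0, variance 1 and fourth moment $\kappa>1$. We assume that it is standard normal or has bounded support. The condition on $\kappa$ excludes only fair $\pm1$ variables. Let $x_1,\dots,x_n\in\mathbb R^d$ be independent points with i.i.d. coordinates drawn from $\mathcal F$.

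Both $\mathcal F$ and $k$ are fixed, while $r\le d$ depend on $n$. We write $L=\log n$. "With high probability" means with probability tending to one as $n\to\infty$. The Euclidean, operator and Frobenius norms are $|\cdot|$, $\|\cdot\|$ and $\|\cdot\|_F$.

For an $r\times d$ matrix $A$, compute $N_k$ with the distance $|Ax-Ax'|$, breaking ties in any way. We measure hubness by the largest hub and by the empirical skewness:

$$H(A)=\max_l N_k(x_l),\qquad S(A)=\frac{\frac1n\sum_l (N_k(x_l)-k)^3}{\big(\frac1n\sum_l (N_k(x_l)-k)^2\big)^{3/2}}.$$

Projecting onto a line can remove hubs trivially, so some restriction on $A$ is needed. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the covariance matrix of $Ax$. The *effective dimension* of a nonzero $A$ is

$$d_{\rm eff}(A)=\sum_a(\lambda_a/\lambda_1)^2=\|A^\top A\|_F^2\big/\|A^\top A\|^2 .$$

It equals $r$ for an orthogonal projection of rank $r$. Fix a sequence $\omega\le L$ that tends to infinity, however slowly. The class of *admissible* maps is

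$$\mathcal A=\{A\in\mathbb R^{r\times d}:\ d_{\rm eff}(A)\ge\omega L\}.$$

### 3.2 A Motivating Example

Take normal data with $n=d^a$ and $r=d$, so that we optimize over Mahalanobis metrics, singular ones included. The theorems below show that with high probability

$$\min_{A\in\mathcal A}H(A)=\begin{cases}O(\log n), & a<2,\\ n^{1-2/a+o(1)}, & 2<a\le3,\\ n^{\sqrt{3-6/a}-1+1/a+o(1)}, & a\ge3.\end{cases}$$

In the middle range the optimum is about $n/d^2$, the number of points per parameter. As $a$ grows, the exponent approaches $\sqrt3-1$.

## 4. The Limits of Hubness Reduction

### 4.1 The Mechanism

Scale $A$ so that $M=A^\top A$ has $\|M\|_F=1$, and put

$$v=\operatorname{Var}(x^\top Mx)=2+(\kappa-3)\sum_aM_{aa}^2,\qquad \beta=\frac{\sqrt v}2,\qquad \rho(M)=\frac{\beta^2}{1+\beta^2}.$$

Since $v$ lies between $2$ and $\kappa-1$,

$$\rho(M)\ \ge\ \rho_*:=\min\Big\{\frac{\kappa-1}{\kappa+3},\ \frac13\Big\}.$$

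Define the *centrality* of a point and the *alignment* of two points by

$$c(x)=\frac{\operatorname{tr}M-x^\top Mx}{\sqrt{2vL}},\qquad b(x',x)=\frac{x'^\top Mx}{\sqrt{2L}}.$$

Then

$$|Ax_i-Ax_l|^2=x_i^\top Mx_i+\operatorname{tr}M-2\sqrt{2L}\,\sigma(i,l),\qquad \sigma(i,l)=\beta c(x_l)+b(x_i,x_l).\tag{1}$$

Thus point $i$ selects the $k$ points with the highest *score* $\sigma(i,l)$.

The following heuristic predicts the answer. About $n^{1-u^2}$ points have centrality above $u$, and an alignment exceeds $w$ with probability about $n^{-w^2}$. Among points of centrality at most $s$, the best score should therefore be

$$\tau(s)=\max_{0\le u\le s}\big(\beta u+\sqrt{1-u^2}\big).$$

A map with $n^\theta$ parameters should be able to push about $n^\theta$ points away from the mean, which caps centrality at $s_0=\sqrt{1-\theta}$. Writing $\tau=\tau(s_0)$, a point of centrality $u$ then occurs in about $n^{g(u)}$ lists, where

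$$g(u)=1-(\tau-\beta u)^2.$$

We will prove that no admissible map does better than this.

### 4.2 The Results

For $0<\rho<1$ and $0\le\theta<1$, define

$$\gamma(\theta)=\begin{cases}1-\dfrac{\big(1-\sqrt{\rho(1-\theta)}\big)^2}{1-\rho},&\theta\le1-\rho,\\[2mm] 1-\theta,&\theta\ge1-\rho.\end{cases}\tag{2}$$

For $j=2,3$ let

$$t_j=\max\Big\{\theta,\ 1-\frac{j^2\rho}{(1+(j-1)\rho)^2}\Big\},\qquad e_j=t_j+j\gamma(t_j),\qquad \zeta=\frac12+e_3-\frac32e_2.\tag{3}$$

**Theorem 1** *Suppose that $rd=n^{\theta+o(1)}$ with $0\le\theta<1$. Let $\gamma=\gamma(\theta)$ and $\zeta$ be given by Equations 2 and 3 with $\rho=\rho_*$. For every $\varepsilon>0$, with high probability all $A\in\mathcal A$ simultaneously satisfy*

$$H(A)\ge n^{\gamma-\varepsilon},\qquad S(A)\ge n^{\zeta-\varepsilon},\qquad \#\{l:N_k(x_l)=0\}\ge(1-\varepsilon)n.$$

Because the bound is simultaneous, $A$ may depend on the sample and on any labels. Neither exponent can be improved.

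**Theorem 2** *In the setting of Theorem 1, suppose also that $r\ge L^8$. For every $\varepsilon>0$ there is a matrix $A$, given in closed form by the sample, such that with high probability*

$$A\in\mathcal A,\qquad H(A)\le n^{\gamma+\varepsilon},\qquad S(A)\le n^{\zeta+\varepsilon}.$$

Table 1 lists some values.

| $\theta$ | 0 | 1/4 | 1/2 | 2/3 | 5/6 |
|---|---|---|---|---|---|
| normal, $\gamma$ | 0.732 | 0.625 | 0.475 | 0.333 | 0.167 |
| normal, $\zeta$ | 0.446 | 0.375 | 0.250 | 0.167 | 0.083 |
| uniform, $\gamma$ | 0.580 | 0.499 | 0.393 | 0.299 | 0.167 |
| uniform, $\zeta$ | 0.321 | 0.317 | 0.250 | 0.167 | 0.083 |

Table 1: Optimal exponents for normal ($\rho_*=1/3$) and uniform ($\rho_*=1/6$) coordinates.

With slightly more parameters than points, polynomial hubs can be eliminated.

**Theorem 3** *Suppose that $L^7\le r\le d/2$, $\log d=O(L)$ and $n\le rd/L^7$. There is an $r\times d$ matrix $A$, given in closed form by the sample, such that with high probability its singular values are all $1+o(1)$ and $H(A)=O(\log n)$. Moreover, the fraction of points that have the same $k$ nearest neighbors under $A$ as under cosine distance on the first $r$ coordinates tends to one in probability.*

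## 5. Proofs and Discussion

Section 5.1 proves the lower bound, Section 5.2 gives the construction, and Section 5.3 examines the assumptions. Throughout, $x$ is a fresh point from the data distribution. The letters $C$ and $\eta$ denote positive constants, independent of $n$, whose values may change.

### 5.1 Proof of Theorem 1

We first obtain tail estimates for centrality and alignment. We then analyze a single map, with a failure probability small enough for a union bound over a net of maps.

#### 5.1.1 Concentration Results

Besides Chernoff's binomial bounds and the Paley–Zygmund inequality, we use three known results.

**Hanson–Wright inequality** (Rudelson and Vershynin, 2013). For every square matrix $B$ and $t\ge1$,

$$|x^\top Bx-\operatorname{tr}B|\le C(\sqrt t\,\|B\|_F+t\|B\|)$$

with probability at least $1-2e^{-t}$. Its exponential form is $\log \mathrm Ee^{x^\top Bx-\operatorname{tr}B}\le C\|B\|_F^2$ for $\|B\|\le1/C$. Bilinear forms in two independent points are covered by concatenating the points. Linear forms are subgaussian: $\log\mathrm Ee^{\langle z,x\rangle}\le C|z|^2$.

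**Convex concentration** (the Gaussian and Talagrand inequalities; see Ledoux, 2001). If $f$ is convex and $\lambda$-Lipschitz, then

$$\mathrm E\exp\big((f(x)-\mathrm Ef)^2/(C\lambda^2)\big)\le2.$$

**Gärtner–Ellis theorem** (Dembo and Zeitouni, 1998). Suppose random vectors $W_n\in\mathbb R^m$ satisfy $L^{-1}\log\mathrm Ee^{L\langle\lambda,W_n\rangle}\to|\lambda|^2/4$ for every $\lambda$. Then they obey a large deviation principle with speed $L$ and rate $|w|^2$. In particular, $\mathrm P(W_n\ge w)=n^{-|w|^2+o(1)}$ for each fixed $w\ge0$, where inequalities are coordinatewise.

#### 5.1.2 Properties of the Exponents

Let $\beta=\sqrt{\rho/(1-\rho)}$, take $s_0,\tau,g$ from Section 4.1, and put $s_1=\min(s_0,\sqrt\rho)$.

**Lemma 4** *For $0<\rho<1$ and $0\le\theta<1$:*

(a) *$\tau=\beta s_1+\sqrt{1-s_1^2}>\beta s_0$, and $0<\gamma(\theta)=g(s_0)\le1-\theta$;*

(b) *$e_j=\max_{0\le u\le s_0}\big(1-u^2+jg(u)\big)>1$ for $j=2,3$;*

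(c) *$0<\zeta\le(1-\theta)/2$;*

(d) *$\gamma(\theta)$ and $\zeta$ are continuous and nondecreasing in $\rho$.*

**Proof** (a) The function $\beta u+\sqrt{1-u^2}$ increases strictly up to $u=\sqrt\rho$ and then decreases. Hence $\tau-\beta s_0$ equals $\sqrt\theta$ if $s_0\le\sqrt\rho$, and $(1-\sqrt\rho\, s_0)/\sqrt{1-\rho}$ otherwise. In both cases it is positive and lies between $\sqrt\theta$ and $\sqrt{1-s_1^2}<1$.

(b) The concave function $f_j(u)=1-u^2+jg(u)$ has positive derivative at $s_1$. Its maximizer on $[0,s_0]$ is

$$u_j=\min\Big\{s_0,\ \frac{j\sqrt\rho}{1+(j-1)\rho}\Big\}=\sqrt{1-t_j}\ \ge s_1.$$

Since $\tau(u_j)=\tau$, part (a) applied to $t_j$ gives $g(u_j)=\gamma(t_j)$. So $f_j(u_j)=e_j$. Also $e_j\ge f_j(s_1)=1+(j-1)s_1^2$.

(c) The inequalities $e_3\ge f_3(u_2)$ and $e_2\ge f_2(u_3)$ give $u_2^2/2\le\zeta\le u_3^2/2$.

(d) Continuity is clear from Equations 2 and 3. The quantity

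$$\tau-\beta s_0=\max_{0\le u\le s_0}\big(\sqrt{1-u^2}-\beta(s_0-u)\big)$$

is nonincreasing in $\beta$, which settles $\gamma$. If $\sqrt\rho\ge s_0$, then $\zeta=s_0^2/2$ is constant. Otherwise $\tau=\sqrt{1+\beta^2}$, and

$$\partial_\beta g(u)=2\beta(\rho^{-1/2}-u)(u-\rho^{1/2})$$

is increasing in $u\le1$. By the envelope theorem, $\partial_\beta\zeta=3\partial_\beta g(u_3)-3\partial_\beta g(u_2)$. This is nonnegative because $u_3\ge u_2$. ■

#### 5.1.3 Tails of Centrality and Alignment

Let $D_\delta(z)$ be the Euclidean distance from $z$ to the cube $[-\delta,\delta]^d$. This function is convex and 1-Lipschitz. The next proof uses local fields, a standard device from the theory of spin systems.

**Lemma 5** *Let $B=B_n$ be symmetric and let $z=z_n$ be a vector. Suppose that $\|B\|\to0$, $\|B\|_F^2+|z|^2=O(L)$, and $D_\delta(z)=o(\sqrt L)$ for some $\delta=\delta_n\to0$. Then $Q=x^\top Bx-\operatorname{tr}B+\langle z,x\rangle$ satisfies*

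$$\log\mathrm Ee^Q=\tfrac12\operatorname{Var}Q+o(L).$$

**Proof** Enlarge $\delta$ so that also $\|B\|/\delta\to0$. Write $x=(\xi_1,\dots,\xi_d)$ and $\mu=\mathrm E\xi_1^3$. Let $a$ be the diagonal of $B$, viewed as a vector, and let $B^\circ$ be its off-diagonal part. With $h=2B^\circ x+z$,

$$Q=\tfrac12\sum_i\xi_i(h_i+z_i)+\sum_ia_i(\xi_i^2-1),\tag{4}$$

$$\operatorname{Var}Q=2\|B^\circ\|_F^2+|z|^2+2\mu\langle a,z\rangle+(\kappa-1)|a|^2.$$

Let $\Lambda(t)=\log\mathrm Ee^{tQ}$, and let $\mathrm E_t$ denote expectation under the law tilted by $e^{tQ}$. Jensen's inequality, Cauchy–Schwarz and Section 5.1.1 give $0\le\Lambda(t)\le CL$ on $[0,2]$. For $t\in[0,1]$, convexity bounds the relative entropy of the tilted law:

$$t\Lambda'(t)-\Lambda(t)\le\Lambda(2t)\le CL.$$

The entropy inequality therefore gives $\mathrm E_tY\le CL+\log\mathrm Ee^Y$. Combined with convex concentration, it shows that

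$$\mathrm E_t(f-\mathrm Ef)^2=o(L)$$

for every convex $O(\|B\|)$-Lipschitz function $f$, uniformly in $t\in[0,1]$.

We apply this to $|h|$, to $\langle h,w\rangle$ for unit vectors $w$, and to $D_{2\delta}(h)$. For the last function, note that $D_{2\delta}(h)\le D_\delta(z)+D_\delta(2B^\circ x)$ and

$$\mathrm ED_\delta(2B^\circ x)^2\le\delta^{-2}\sum_i\mathrm E(2B^\circ x)_i^4\le C\delta^{-2}\|B\|^2\|B\|_F^2=o(L).$$

We obtain

$$\mathrm E_t|h|^2=4\|B^\circ\|_F^2+|z|^2+o(L),\qquad |\mathrm E_th-z|=o(\sqrt L),\qquad \mathrm E_tD_{2\delta}(h)^2=o(L).\tag{5}$$

The field $h_i$ does not involve $\xi_i$. Under the tilted law, and given the other coordinates, $\xi_i$ has distribution $\mathcal F$ tilted by $e^{th_i\xi+ta_i\xi^2}$. The function $\psi(y,w)=\log\mathrm Ee^{y\xi+w\xi^2}$ is smooth, convex and $O(1+y^2)$ for small $|w|$. Convexity then gives $\partial_y\psi=O(1+|y|)$ and $\partial_w\psi=O(1+y^2)$. Together with Taylor expansion at the origin, this yields, for all $y$ and small $|w|$,

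$$\partial_y\psi=y+\mu w+O\big(w^2+\min(y^2,|y|)\big),$$
$$\partial_w\psi=1+\mu y+(\kappa-1)w+O(w^2+y^2).$$

At $(y,w)=(th_i,ta_i)$ these are the conditional means of $\xi_i$ and $\xi_i^2$. Substitute them into Equation 4.

The errors in the first expansion form a vector of norm at most $C(\|B\||a|+\delta|h|+D_{2\delta}(h))$. By Equation 5 and Cauchy–Schwarz, they contribute $o(L)$. The errors in the second expansion contribute at most $C\|B\|(|a|^2+\mathrm E_t|h|^2)=o(L)$. Thus

$$\Lambda'(t)=\mathrm E_tQ=t\,\mathrm E_t\Big[\tfrac12\langle h+\mu a,h+z\rangle+\langle a,\mu h+(\kappa-1)a\rangle\Big]+o(L).$$

By Equation 5 this equals $t\operatorname{Var}Q+o(L)$. Integrating over $[0,1]$ completes the proof. ■

Now let $M=A^\top A$ with $A\in\mathcal A$ and $\|M\|_F=1$, so that $\|M\|\le(\omega L)^{-1/2}$. Put $\delta=\omega^{-1/5}$.

**Definition 6** *A point $x'$ is* regular *if*

$$\big||Mx'|-1\big|\le\delta,\qquad|\langle\operatorname{diag}M,Mx'\rangle|\le\delta,\qquad D_{\delta/\sqrt L}(Mx')\le\delta.$$

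*A pair $x',x''$ is* good *if both points are regular and $|\langle Mx',Mx''\rangle|\le\delta$. Otherwise it is* bad.

**Lemma 7** *Uniformly in $M$, a pair of independent points is bad with probability $O(n^{-K})$ for every fixed $K$. For fixed $s,w\ge0$, uniformly in $M$, in regular $x'$ and in good pairs $x',x''$,*

$$\mathrm P(c(x)\ge s)=n^{-s^2+o(1)},\qquad \mathrm P(b(x',x)\ge w)=n^{-w^2+o(1)},$$
$$\mathrm P\big(c(x)\ge s,\ b(x',x)\ge w\big)=n^{-s^2-w^2+o(1)},$$
$$\mathrm P\big(c(x)\ge s,\ b(x',x)\ge w,\ b(x'',x)\ge w\big)=n^{-s^2-2w^2+o(1)}.$$

**Proof** The functions $|Mx|$, $\langle\operatorname{diag}M,Mx\rangle$ and $D_{\delta/\sqrt L}(Mx)$ are convex and $\|M\|$-Lipschitz. The first two have means $1-O(\|M\|^2)$ and $0$. By the fourth-moment estimate used in Lemma 5, the third has mean at most $C\sqrt L\|M\|/\delta=o(\delta)$. Convex concentration bounds the probability of irregularity by $Ce^{-\eta\delta^2\omega L}$. Given a regular $x'$, the same bound holds for the event $|\langle M^2x',x\rangle|>\delta$, since $|M^2x'|\le2\|M\|$. As $\delta^2\omega\to\infty$, the first claim follows.

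For fixed $\lambda=(\lambda_0,\lambda_1,\lambda_2)$, the variable

$$L\big(\lambda_0c(x)+\lambda_1b(x',x)+\lambda_2b(x'',x)\big)$$

has the form $Q$ of Lemma 5, with

$$B=-\lambda_0\sqrt{L/(2v)}\,M,\qquad z=\sqrt{L/2}\,(\lambda_1Mx'+\lambda_2Mx'').$$

Definition 6 verifies the hypotheses of that lemma and gives $\operatorname{Var}Q=L|\lambda|^2/2+o(L)$. The Gärtner–Ellis theorem, applied to the coordinates involved, gives the four estimates. They hold along every sequence of choices of $M,x',x''$, and hence uniformly. ■

#### 5.1.4 A Single Map

Put $p=rd=n^{\theta+o(1)}$. A *neighbor graph for $M$* is obtained by perturbing each score $\sigma(i,l)$ by at most $1/L$, and linking each $i$ to $k$ other indices with the highest perturbed scores. Write $N_l$ for its in-degrees.

**Lemma 8** *Fix $\varepsilon>0$. For all large $n$ and each $M$ as above, with probability at least $1-n^{-4p}$ every neighbor graph for $M$ has the following properties, where the exponents are computed with $\rho=\rho(M)$:*

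(a) *$\max_lN_l\ge n^{\gamma(\theta)-\varepsilon}$, and $\sum_lN_l^j\ge n^{e_j-\varepsilon}$ for $j=2,3$;*

(b) *some set $Z$ with $|Z|\le n^{\theta+\varepsilon}$ satisfies $\sum_{l\notin Z}N_l^j\le n^{e_j+\varepsilon}$ for $j=2,3$;*

(c) *at most $\varepsilon n$ indices have $N_l>0$.*

**Proof** If the claim failed along a sequence of matrices, it would fail along a subsequence on which $\beta$ converges. We may therefore assume convergence and compute all constants with the limit, which is positive. It suffices to prove the claims for small $\varepsilon$, with $O(\varepsilon)$ in place of $\varepsilon$.

Call a probability *negligible* if it is $O(n^{-Kp})$ for every fixed $K$. We discard finitely many events of negligible probability.

*Step 0: Irregular points and centrality levels.* Let $q$ be the probability that a pair is bad. There are $p$ disjoint bad pairs with probability at most $(n^2q)^p$, which is negligible by Lemma 7. Deleting a maximal family of disjoint bad pairs leaves at least $n-2p$ points among which all pairs are good. In particular, at most $2p$ points are irregular.

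For fixed $u\in[0,s_0)$ we have $1-u^2>\theta$. By Chernoff's bound, outside a negligible event,

$$\#\{l:c(x_l)\ge u\}=n^{1-u^2+o(1)}.\tag{6}$$

*Step 1: Points of low centrality seldom score highly.* Fix $s\in(0,s_0)$, $\tau'>\tau(s)$ and $\alpha>0$. Call $l\ne i$ an *$(s,\tau')$-rival* for $i$ if $x_l$ is regular, $c(x_l)<s$ and $\sigma(i,l)\ge\tau'$. We claim that at most $\alpha n$ indices have a rival.

Choose a grid $0=\nu_0<\dots<\nu_m=s$ so fine that

$$\tau'-\beta\nu_{a+1}>\sqrt{1-\nu_a^2}\qquad\text{for all }a<m.$$

Let class $a$ consist of the points with centrality in $[\nu_a,\nu_{a+1})$, with negative values assigned to class 0. By Equation 6, class $a$ has at most $n^{1-\nu_a^2+o(1)}$ members.

Suppose more than $\alpha n$ indices have rivals, and choose one rival for each. A random bipartition puts a given index on the left and its rival on the right with probability $1/4$. Hence there is a set $I$ of $\lceil\alpha n/4\rceil$ indices, each with a rival outside $I$.

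Fix $I$ and condition on the points outside it, assuming that they obey the class bounds. The indices in $I$ then have rivals outside $I$ independently. By Lemma 7, each does so with probability at most

$$\sum_an^{1-\nu_a^2-(\tau'-\beta\nu_{a+1})^2+o(1)}\le n^{-\eta}.$$

The union bound over $I$ is $2^nn^{-\eta\alpha n/4}$, which is negligible.

*Step 2: Hubs exist.* Fix $t\in[\theta,1)$ and set

$$s=\sqrt{1-t}-\varepsilon,\qquad\tau'=\tau(\sqrt{1-t})+\varepsilon,\qquad w=\tau'+\varepsilon-\beta s.$$

By Lemma 4(a), $w>0$ and $1-w^2=\gamma(t)-O(\varepsilon)>0$. The set $J=\{l:c(x_l)\ge s\}$ has size $n^{1-s^2+o(1)}$, where $t<1-s^2\le t+2\varepsilon$.

Condition on the set $J$ and on all points outside it. The points in $J$ are then independent, each distributed as $x$ given $c(x)\ge s$. Let $F$ be a largest set of indices outside $J$ in which all pairs are good and no index has an $(s,\tau')$-rival. Since rivals lie outside $J$, the conditioning determines $F$. By Steps 0 and 1 we may assume $|F|\ge n/2$.

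Say that $l\in J$ *captures* $i\in F$ if $b(x_i,x_l)\ge w$. Take any $F'\subseteq F$ with $|F'|\ge n/4$, and let $Y$ count the members of $F'$ captured by one point of $J$. Lemma 7 gives

$$\mathrm EY=n^{1-w^2+o(1)},\qquad\mathrm EY^2\le\mathrm EY+n^{2-2w^2+o(1)}=n^{o(1)}(\mathrm EY)^2.$$

By Paley–Zygmund, $Y\ge n^{1-w^2-\varepsilon}$ with probability at least $n^{-o(1)}$, uniformly in $F'$.

Reveal the points of $J$ one at a time. Call a step successful if it captures at least $n^{1-w^2-\varepsilon}$ new indices, or if $n/4$ indices have already been captured. The number of successes stochastically dominates a binomial variable with mean $n^{1-s^2-o(1)}$. Outside a negligible event it is at least $n^t$. Since $t+\gamma(t)\le1$, at least $n^{t+\gamma(t)-O(\varepsilon)}$ indices are captured.

A captured index sees a score of at least $\tau'+\varepsilon-o(1)$ and has no rival. Its first neighbor therefore lies in $J$ or is irregular. So a set of at most $n^{t+3\varepsilon}$ points receives at least $n^{t+\gamma(t)-O(\varepsilon)}$ links. Taking $t=\theta$ gives the first bound in (a). Taking $t=t_j$ and applying Hölder's inequality gives the other two.

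*Step 3: Almost all links have high scores.* Put $\tau_-=\tau-2\beta\varepsilon$. We claim that, apart from at most $3p$ *deficient* indices, every index links only to points of score at least $\tau_-$.

Let $s=s_1-\varepsilon$ and $w=\sqrt{1-s_1^2}$, so that $\beta s+w=\tau-\beta\varepsilon$ and $w^2\ge\theta$. Say that $x$ *serves* $i$ if $c(x)\ge s$ and $b(x_i,x)\ge w$. Call $i$ deficient if fewer than $k$ other points serve it. All links from a nondeficient index have score at least $\tau_-$.

Fix a set $I$ of $p$ indices and condition on its points, assuming that all its pairs are good. By Lemma 7 and the inequality $\mathrm P(Y>0)\ge(\mathrm EY)^2/\mathrm EY^2$, a point outside $I$ serves some member of $I$ with probability at least

$$n^{-o(1)}\frac{(pn^{-s^2-w^2})^2}{pn^{-s^2-w^2}+p^2n^{-s^2-2w^2}}=pn^{-s^2-w^2-o(1)}\ge pn^{-1+2\eta}.$$

Hence fewer than $kp$ points do so with probability at most $\exp(-pn^\eta)$. This remains negligible after summing over the at most $n^p$ sets $I$. Every such $I$ thus contains a nondeficient index, and Step 0 gives the claim.

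*Step 4: Upper bounds on in-degrees.* Fix $u\in[0,s_0]$ and write $g_+=\max(g,0)$. Fix a set $I$ of $p$ indices and condition on its points, assuming that they are regular with centrality below $u$. The indices $i\notin I$ satisfy $\max_{l\in I}\sigma(i,l)\ge\tau_-$ independently, each with probability at most

$$pn^{-(\tau_--\beta u)^2+o(1)}.$$

By Chernoff's bound, at most $pn^{g_+(u)+O(\varepsilon)}$ of them do so, except with probability $\exp(-pn^\varepsilon)$. We may again sum over $I$.

Each index makes $k$ links, and at most $4kp$ links come from $I$ or from deficient indices. Every such set $I$ therefore has total in-degree at most $pn^{g_+(u)+C\varepsilon}$. It follows that fewer than $p$ regular points of centrality below $u$ have in-degree above $n^{g_+(u)+C\varepsilon}$.

Apply this at each point of a grid $0=\nu_0<\dots<\nu_m=s_0-\varepsilon$ of mesh at most $\varepsilon$. Let $Z$ contain all the resulting exceptions, the irregular points, and the points of centrality at least $\nu_m$. Equation 6 gives $|Z|\le n^{\theta+3\varepsilon}$. Together with Lemma 4(b), it also gives

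$$\sum_{l\notin Z}N_l^j\le\sum_{a<m}n^{1-\nu_a^2+jg_+(\nu_{a+1})+O(\varepsilon)}\le n^{e_j+O(\varepsilon)}.$$

This proves (b).

*Step 5: Antihubs.* Let $s=s_1/2$. For small $\varepsilon$ we have $\tau(s)<\tau_-$. Consider a regular point with centrality below $s$ and positive in-degree. It must be selected by a deficient index or by an index that has an $(s,\tau_-)$-rival. By Steps 0, 1 and 3, the number of points with positive in-degree is at most

$$2p+n^{1-s^2+o(1)}+3kp+k\alpha n.$$

Taking $\alpha=\varepsilon$ proves (c). ■

#### 5.1.5 The Main Result

**Proof of Theorem 1** Normalize the members of $\mathcal A$ by $\|A^\top A\|_F=1$, so that their entries lie in $[-1,1]$. Divide $[-1,1]^p$ into cubes of side $n^{-2}$. From each cube that contains a normalized member of $\mathcal A$, choose one. There are at most $n^{3p}$ representatives, so with high probability the conclusions of Lemma 8 hold for all of them. With high probability we also have $\max_i|x_i|^2\le n$.

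If $A'$ represents $A$, then $\|A^\top A-A'^\top A'\|_F\le2n^{-3/2}$. Squared distances between sample points under the two maps differ by at most $8n^{-1/2}$. By Equation 1, the $k$-nearest-neighbor graph of $A$ is a neighbor graph for $A'^\top A'$. The two values of $\rho$ differ by $o(1)$.

Since $\varepsilon$ was arbitrary, with high probability (a)–(c) of Lemma 8 hold for every $A\in\mathcal A$, with its own value of $\rho$. The claims about $H(A)$ and antihubs now follow from Lemma 4(d) and $\rho\ge\rho_*$.

For the skewness, put $T_j=\sum_lN_k(x_l)^j$. We have $T_1=kn$. Since $e_2>1$, we also have $T_2/n\to\infty$, and $T_3\ge T_2^2/T_1$ gives $T_3/T_2\to\infty$. Hence

$$S(A)=(1+o(1))\sqrt n\;T_3/T_2^{3/2}.\tag{7}$$

If the set $Z$ contributes at least half of $T_2$, Hölder's inequality gives $T_3\ge(T_2/2)^{3/2}|Z|^{-1/2}$. Then $S(A)\ge n^{(1-\theta)/2-\varepsilon}$, which suffices by Lemma 4(c). Otherwise $T_2\le2n^{e_2+\varepsilon}$ and $T_3\ge n^{e_3-\varepsilon}$, so $S(A)\ge n^{\zeta-3\varepsilon}$. Lemma 4(d) again allows us to replace $\rho$ by $\rho_*$. ■

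### 5.2 Proofs of Theorems 2 and 3

The construction keeps $r$ coordinates, and uses the discarded ones to recognize the most central points and push them outward.

#### 5.2.1 The Construction

Assume $L^7\le r\le d/2$ and $\log d=O(L)$. Split $x_i=(y_i,z_i)$, with $y_i\in\mathbb R^r$ and $z_i\in\mathbb R^{d'}$, where $d'=d-r$. Write $P$ for the projection $x\mapsto y$. Choose $C_0$ so that each of the inequalities

$$\big||y_i|^2-r\big|\le C_0\sqrt{rL},\qquad|z_i|^2\le C_0d'\tag{8}$$

fails with probability at most $n^{-3}$. If $\mathcal F$ is bounded, choose it so that the second never fails.

For a deterministic level $\ell\le r+C_0\sqrt{rL}$, define

$$a_i=\tfrac12(\ell-|y_i|^2)_+,\qquad W=\frac1{rd'}\sum_ia_iy_iz_i^\top,\qquad Ax=y+Wz.\tag{9}$$

We use the matrix Bernstein inequality (Tropp, 2012). Let $W_i$ be independent centered $r\times d'$ matrices with $\|W_i\|\le R$. Let $V$ be the larger of $\|\sum_i\mathrm EW_iW_i^\top\|$ and $\|\sum_i\mathrm EW_i^\top W_i\|$. Then

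$$\mathrm P\Big(\Big\|\sum_iW_i\Big\|\ge t\Big)\le d\exp\Big(-\frac{t^2}{2V+2Rt/3}\Big).$$

**Lemma 9** *Suppose that $\pi=\mathrm P(|y|^2<\ell)$ satisfies $n\pi\le rd/L^7$. With high probability $\|W\|=O(L^{-2})$ and, uniformly in $i\ne l$,*

$$|Ax_i-Ax_l|^2=\max(|y_i|^2,\ell)+\max(|y_l|^2,\ell)+2\|W\|_F^2-2\langle y_i,y_l\rangle+O(\sqrt r/L).$$

**Proof** Let $W_i$ be the $i$th term of $W$ if Equation 8 holds for $i$, and zero otherwise. With high probability $W=\sum_iW_i$. Each $W_i$ is centered, because $z_i$ is independent of $y_i$ and its truncation is either vacuous or symmetric.

When $W_i\ne0$ we have $a_i\le C\sqrt{rL}$, so we may take $R=C\sqrt{L/d}\le CL^{-3}$. For every unit vector $e$, the subgaussian tail bound gives

$$\mathrm E\big[\langle y,e\rangle^2\mathbf 1\{|y|^2<\ell\}\big]\le CL\pi+1/n.$$

Consequently,

$$\Big\|\sum_i\mathrm EW_iW_i^\top\Big\|\le\frac{CL}{rd}(Ln\pi+1)\le CL^{-5},\qquad\Big\|\sum_i\mathrm EW_i^\top W_i\Big\|\le\frac{CLn\pi}{d^2}\le CL^{-6}.$$

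Bernstein's inequality gives $\|W\|=O(L^{-2})$.

Fix $i$ and $l$, possibly equal. Let $W'=\sum_{j\notin\{i,l\}}W_j$ and $A'x=y+W'z$. The matrix $A'$ is independent of $x_i$ and $x_l$, and $\|W'\|\le\|W\|+2R$. Condition on a value of $W'$ with norm $O(L^{-2})$.

The matrix $A'^\top A'-P^\top P$ has rank at most $2r$, norm $O(L^{-2})$ and trace $\|W'\|_F^2$. By Hanson–Wright, the following estimates hold for all $j,j'\in\{i,l\}$, except with probability $O(n^{-3})$:

$$\langle A'x_i,A'x_l\rangle=\langle y_i,y_l\rangle+\mathbf 1\{i=l\}\|W'\|_F^2+O(\sqrt r/L),$$
$$\langle y_j,A'x_{j'}\rangle=r\mathbf 1\{j=j'\}+O(\sqrt{rL}),$$
$$\langle z_j,z_{j'}\rangle=d'\mathbf 1\{j=j'\}+O(\sqrt{dL}).$$

We now restore the omitted terms:

$$Ax_{j'}=A'x_{j'}+\sum_{j\in\{i,l\}}\phi_{jj'}y_j,\qquad\phi_{jj'}=\frac{a_j\langle z_j,z_{j'}\rangle}{rd'}=\frac{a_j}r\mathbf 1\{j=j'\}+O(L/r).$$

The added vector has norm $O(\sqrt L)$. Expanding the inner product gives

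$$\langle Ax_i,Ax_l\rangle=\langle A'x_i,A'x_l\rangle+2a_i\mathbf 1\{i=l\}+O(L).$$

Since $W-W'$ has rank at most two and both matrices have norm $o(1)$, we have $\|W'\|_F^2=\|W\|_F^2+o(1)$. Finally, $|y_i|^2+2a_i=\max(|y_i|^2,\ell)$ and $L\le\sqrt r/L$. A union bound over $i,l$ completes the proof. ■

Since $AA^\top=I+WW^\top$, the singular values of $A$ are $1+o(1)$. In particular, $A$ is admissible. Moreover, $\|A^\top A-P^\top P\|_F=o(\sqrt r)$, so the value of $\rho$ for $A$ tends to $(\kappa-1)/(\kappa+3)$.

#### 5.2.2 Attaining the Exponents

**Proof of Theorem 2** First assume $L^7\le r\le d/2$. Define $c,b,\beta$ and the exponents using $M=P^\top P/\sqrt r$, for which $\rho=(\kappa-1)/(\kappa+3)$. In Equation 9 take

$$\ell=r-(s_0+\varepsilon)\sqrt{2(\kappa-1)rL}.$$

By Lemma 7, $n\pi\le n^{\theta-\eta}\le rd/L^7$. Lemma 9 then shows that under $A$, point $i$ ranks the other points by

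$$\beta\min\big(c(x_l),s_0+\varepsilon\big)+b(x_i,x_l)+o(1).$$

With high probability all points are regular. Given a regular $x_i$, count the other points with $c(x_l)\ge s_1-\varepsilon$ and $b(x_i,x_l)\ge\sqrt{1-s_1^2}$. This count is binomial with mean at least $n^\eta$. With high probability it is at least $k$ for every $i$.

Every link $i\to l$ therefore has modified score at least $\tau-\beta\varepsilon-o(1)$, which forces

$$b(x_i,x_l)\ge\tau-\beta s_0-3\beta\varepsilon.$$

Given a regular $x_l$, the number of $i$ that satisfy this is binomial with mean $n^{\gamma+O(\varepsilon)}$. Chernoff's bound and a union bound give $H(A)\le n^{\gamma+O(\varepsilon)}$.

For the skewness we use the simultaneous form of Lemma 8, established in Section 5.1.5. It gives $T_2\ge n^{e_2-O(\varepsilon)}$ and

$$T_3\le|Z|\,H(A)^3+n^{e_3+O(\varepsilon)}\le n^{e_3+O(\varepsilon)},$$

because $\theta+3\gamma\le e_3$ by Lemma 4(b). Equation 7 yields $S(A)\le n^{\zeta+O(\varepsilon)}$.

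If $r>d/2$, use $\lfloor d/2\rfloor$ rows and set the others to zero. This does not change $\theta$, so the theorem is proved for $\kappa\le3$.

If $\kappa>3$, first replace disjoint blocks of $m$ coordinates by their sums divided by $\sqrt m$, where $m$ is fixed. This map has orthonormal rows. It produces $\lfloor d/m\rfloor$ bounded i.i.d. coordinates with fourth moment $3+(\kappa-3)/m$. Apply the preceding argument to these data with $\min(r,\lfloor d/(2m)\rfloor)\ge L^7$ rows. Again $\theta$ is unchanged. The resulting value of $\rho$ tends to $1/3=\rho_*$ as $m$ grows, and continuity of the exponents finishes the proof. ■

#### 5.2.3 Removing the Hubs

We need one more classical fact (Feller, 1943). Let $\bar\Phi$ be the standard normal tail. Consider a sum of independent centered variables, each bounded by $\lambda$, with total variance one. Its upper tail at $t\ge0$ is $(1+o(1))\bar\Phi(t)$ whenever $\lambda(1+t^3)\to0$.

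**Proof of Theorem 3** Take $\ell=r+C_0\sqrt{rL}$ in Equation 9. Lemma 9 applies because $n\le rd/L^7$. With high probability all $|y_l|^2$ are at most $\ell$, so point $i$ ranks the other points by

$$Y_{il}+O(1/L),\qquad\text{where }Y_{il}=\langle y_i,y_l\rangle/\sqrt r.$$

Condition on a value of $y_i$ that satisfies Equation 8. The variables $Y_{il}$, $l\ne i$, are then independent, and

$$\mathrm P(Y_{il}\ge t\mid y_i)=(1+o(1))\bar\Phi(t),\qquad0\le t\le C\sqrt L.\tag{10}$$

For normal data this follows directly from $|y_i|^2=r+O(\sqrt{rL})$. For bounded data we also use Feller's theorem with $\lambda=O(r^{-1/2})$. In this range, a shift of $t$ by $O(1/L)$ changes $\bar\Phi(t)$ by a factor $1+o(1)$.

Choose $t$ with $\bar\Phi(t)=20L/n$. By Chernoff's bound, with high probability every $i$ has at least $k$ indices $l$ with $Y_{il}\ge t$. Every link then satisfies $Y_{il}\ge t-O(1/L)$. For each $l$, Equation 10 shows that the number of such $i$ is conditionally binomial with mean $(20+o(1))L$. Hence $H(A)=O(L)$ with high probability.

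With high probability $\max_{i\ne l}|Y_{il}|=O(\sqrt L)$, and therefore also $\sqrt r\cos(y_i,y_l)=Y_{il}+O(1/L)$. The two neighbor sets of $i$ can thus differ only if the $k$th and $(k+1)$st largest values of $Y_{il}$ are within $O(1/L)$ of each other.

By Equation 10, the $k+1$ smallest values of $n\bar\Phi(Y_{il})$ converge jointly to the first $k+1$ points of a unit-rate Poisson process. Those points are almost surely distinct, so such a near tie has probability $o(1)$. Markov's inequality completes the proof. ■

### 5.3 Discussion

**Effective dimension.** The logarithm in the definition of $\mathcal A$ is the right scale. In $\mathbb R^m$, in the absence of ties, a covering by cones gives $N_k\le kC^m$ (Stone, 1977). For normal data, keeping $o(\log n)$ coordinates therefore gives $H=n^{o(1)}$. Theorem 1 shows that when $\theta<1$, polynomial hubs remain at every effective dimension of larger order than $\log n$. In this model, then, passing below the intrinsic dimensionality $d$ is far from sufficient.

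**Dependent attributes.** Suppose we observe $Gx_i$, where $G$ is any matrix with $d$ columns. Applying a map $A$ to these observations amounts to applying $AG$ to the $x_i$, and effective dimension depends only on the covariance of the output. Theorem 1 thus covers every multivariate normal distribution and every linear mixture of i.i.d. sources drawn from $\mathcal F$. Here $d$ is the number of sources, whatever the embedding dimension.

**Limitations.** The exponents are asymptotic, and we make no numerical prediction for moderate $n$. We have not treated clustered data or effective dimension of order exactly $\log n$. Linearity is essential: for normal data, Radovanović et al. (2010) already observed that cosine distance avoids hubs. Theorem 3 shows that, under its assumptions, $n\log^7n$ parameters let a linear map imitate this normalization on the sample.

## 6. Conclusion

For data with i.i.d. normal or bounded coordinates of kurtosis above one, we have found the least hubness that an admissible linear map can achieve when $r\ge\log^8n$ and $rd=n^{\theta+o(1)}$ with $\theta<1$. The exponents of both the largest hub and the skewness are exact. At this level of precision, the best use of $rd$ parameters is to push about $rd$ of the most central points away from the mean.

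The transition at $n=(rd)^{1+o(1)}$ remains to be located more precisely. For Mahalanobis metrics on normal data, it would be interesting to know whether it coincides with the ellipsoid-fitting threshold $d^2/4$.
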